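# A Doubly Logarithmic Lower Bound on the Uniform Convergence of Gap-based Decomposition for Multiclass Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu and Yuan train Crammer and Singer's multiclass machine by a decomposition method that selects the samples with the largest duality gaps and stops when no gap exceeds a tolerance $\epsilon$. The method converges on each training set. We study its convergence uniformly over training sets of all sizes. Started at zero, with exact subproblem solutions and ties broken by index, it can stop with relative objective error at least $c/\log\log(1/\epsilon)$. This holds for every number of classes, every working set size and every regularization parameter $\beta\le1$, with a linear kernel on the unit ball. Hence a tolerance that guarantees relative error $\delta$ regardless of the sample size must be doubly exponentially small in $1/\delta$. For two classes and working sets of size one, we prove an upper bound of the same order for each fixed $\beta\le1$.

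## 1 Introduction

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_l,y_l)$ be samples with labels in $\{1,\dots,m\}$, and let $K$ be their kernel matrix. The multiclass machine of Crammer and Singer [2] is trained by solving

$$\min_\alpha\ f(\alpha)=\tfrac12\sum_{i,j}K_{i,j}\alpha_i^T\alpha_j-\beta\sum_i\alpha_{i,y_i}\quad\text{s.t.}\quad\sum_r\alpha_{i,r}=0,\ \ \alpha_{i,r}\le\delta_{y_i,r}.\tag{1.1}$$

Niu and Yuan [10] proposed a decomposition method for (1.1). Each sample is scored by a small linear program, whose value is that sample's share of the duality gap. The highest scores determine the working set, and the largest score is used in the stopping test. They proved global convergence for tolerance zero, and on experimental grounds adopted one default tolerance for all data sets.

The known rates for rules of this kind depend on the number of samples. Hush, Kelly, Scovel and Steinwart [6] and List and Simon [8] obtained polynomial bounds for rate certifying working sets. Dünner, Parnell and Jaggi [3] analyzed selection by the largest gaps and proved a sublinear rate with a constant quadratic in $l$. Randomized variants appear in [12, 13]. Faster rates for other rules, such as those of Lin [7] and of Gladin and Ibodova [5], depend on the instance.

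For kernel machines one often expects guarantees that do not involve $l$. The perceptron bound [11] and coreset bounds [1] are of this type. Crammer and Singer's own rule is another example: for two classes, a tolerance $\epsilon$ on their optimality measure gives relative error at most $8\epsilon$ (Section 5).

We ask how far the theorem of [10] can be strengthened in this direction. Under the conventions of Section 2.1, and for $\beta\le1$ and $K_{i,i}\le1$, we prove the following.

- For every $m$ and every working set size, the relative error at termination can be at least $c/\log\log(1/\epsilon)$.
- Reaching relative error $\delta$ can take a number of iterations which, divided by $|f^*|/\beta$, is doubly exponential in $1/\delta$.
- For $m=2$, working sets of size one and fixed $\beta$, both statements are sharp up to the constants.

We know of no earlier lower bound of this kind for gap-based selection. The bounds of Zhang, Saha and Vishwanathan [14] concern cutting plane methods and are polynomial. Evron et al. [4] observed that projection methods can end at a separator that is not of minimum norm, but those methods never withdraw an earlier update. Our construction borrows two classical ideas: fixing data only when the algorithm first uses them [9], and slow zigzagging between nearly parallel constraints.

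Section 2 states the algorithm and the results. Section 3 constructs the training sets, and Section 4 analyzes the algorithm on them. Section 5 proves the upper bound, and Section 6 concludes.

## 2 The Decomposition Algorithm and the Main Results

### 2.1 The Working Set Selection Rule

Put $F_{i,r}=\partial f/\partial\alpha_{i,r}$. The *gap* of sample $i$ is

$$g_i=\frac1\beta\sum_r\big(\max_sF_{i,s}-F_{i,r}\big)(\delta_{y_i,r}-\alpha_{i,r}).$$

In the notation of [10], $g_i=-\ell_i/\beta$.

**Algorithm 1** (parameters $1\le n_N\le n_{\mathcal B}$ and $\epsilon\ge0$)

- **Step 0.** Set $\alpha=0$ and let the working set be empty.
- **Step 1.** If $\max_ig_i\le\epsilon$, stop.
- **Step 2.** *Select* the $n_N$ samples with the largest gaps, preferring smaller indices in ties. Complete the new working set by *inheriting* at most $n_{\mathcal B}-n_N$ samples from the old one.
- **Step 3.** Minimize $f$ exactly over the working set and go to Step 1.

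Inheritance may follow any deterministic rule that looks only at samples selected so far. This covers both the basic and the practical rule of [10] (Algorithms 2 and 4 there). The starting point and the tie rule are left open in [10].

Let $f^*$ be the optimal value of (1.1), and write

$$D^*=-f^*/\beta,\qquad\operatorname{err}(\alpha)=(f(\alpha)-f^*)/|f^*|.$$

### 2.2 The Main Results

**Theorem 2.1.** *There is an absolute constant $P_0$ with the following property. Let $m\ge2$, $0<\beta\le1$ and $1\le n_N\le n_{\mathcal B}$, and fix an inheritance rule. Let $P\ge P_0$ be a multiple of $20$, and put $G=2^{P/20}$ and $N=(G+3)P$. There are a training set and an index $t$ such that Algorithm 1 with $\epsilon=0$ satisfies*

$$\max_ig_i(\alpha^{(t)})\le2^{1-N},\qquad\operatorname{err}(\alpha^{(t)})\ge\frac1{70000P},\qquad t\ge\frac{2^GD^*}{n_N}.$$

*The kernel is linear, $K$ is positive definite, and $K_{i,i}\le1$. Moreover $f(\alpha^{(t)})-f^*\ge\beta l\,2^{1-N}/600$.*

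The last inequality shows that the usual certificate $f-f^*\le\beta l\max_ig_i$ is attained along actual runs, up to an absolute constant.

**Corollary 2.2.** *There is an absolute constant $c>0$ such that the following hold in the setting of Theorem 2.1.*

*(a) For each sufficiently small $\epsilon>0$, there is a training set on which Algorithm 1 stops with $\operatorname{err}\ge c/\log\log(1/\epsilon)$.*

*(b) For each sufficiently small $\delta>0$, there is a training set on which $\operatorname{err}>\delta$ throughout the first $D^*2^{2^{c/\delta}}/n_N$ iterations.*

*Proof.* The error is nonincreasing, and a run with $\epsilon>0$ is an initial part of the run with $\epsilon=0$. For (a), take the least admissible $P$ with $2^{1-N}\le\epsilon$. For (b), take the largest admissible $P$ with $70000P<1/\delta$. □

**Theorem 2.3.** *Let $m=2$, $n_{\mathcal B}=1$ and $0<\beta\le1$. Let $K$ be any positive semidefinite kernel matrix with $K_{i,i}\le1$. If $0<\epsilon\le4^{-n}$ for an integer $n\ge2$, then Algorithm 1 stops within $4D^*/(\beta\epsilon^2)$ iterations, with*

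$$\operatorname{err}\le\frac{141}{\beta\log_2n}.$$

In this case, therefore, the worst error at termination is $\Theta(1/\log\log(1/\epsilon))$ for each fixed $\beta$.

### 2.3 A Scalar Form of the Problem

Given vectors $z_1,\dots,z_l$, consider

$$\max_{\lambda\in[0,1]^l}D(\lambda)=\sum_i\lambda_i-\tfrac12\|w\|^2,\qquad w=\sum_i\lambda_iz_i.\tag{2.1}$$

Its slacks and gaps are

$$s_i=\langle z_i,w\rangle-1,\qquad g_i=\lambda_i\max\{s_i,0\}+(1-\lambda_i)\max\{-s_i,0\}.$$

For $m=2$, problem (1.1) has this form. Take $\lambda_i=\alpha_{i,y_i}$, and let $z_i$ be the feature vector multiplied by $\pm\sqrt{2/\beta}$ according to the label. Then $f=-\beta D$ and the gaps agree.

Conversely, let the $z_i$ be linearly independent and let $m\ge2$. Give the label $1$ to every point $\mathbf x_i=\sqrt{\beta(m-1)/m}\,z_i$. The subproblems have unique solutions, so by symmetry every iterate has the form

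$$\alpha_i=\lambda_i\Big(1,-\frac1{m-1},\dots,-\frac1{m-1}\Big).$$

Here $f=-\beta D$ and $F_{i,1}-F_{i,r}=\beta s_i$ for $r>1$, so the gaps again agree.

To represent the other classes, one may put $n_N$ samples of each at the head of the list, as unit vectors orthogonal to everything else. They are solved in the first $m-1$ iterations and keep gap zero. They add at most $mn_N$ to $D^*$ and to $l$, which will be negligible. It therefore suffices to study (2.1).

**Lemma 2.4.** *Suppose $\|z_i\|^2\le\rho$ for all $i$, where $\rho\ge1$.*

*(a) If $D(\lambda)\ge0$, then $\sum_i\lambda_i\le4D^*$ and $\|w\|^2\le8D^*$.*

*(b) An iteration that selects a gap above $\tau$, where $0<\tau\le1$, increases $D$ by at least $\tau^2/(2\rho)$.*

*(c) If $\lambda$ has $p$ nonzero entries, then $D^*-D(\lambda)\le(p+4D^*)\max_ig_i$.*

*(d) For every $w'$, $D^*\le\frac12\|w'\|^2+\sum_i\max\{0,1-\langle z_i,w'\rangle\}$.*

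*Proof.* For (a), we have $\|w\|^2\le2\sum_i\lambda_i$, so $D^*\ge D(\lambda/2)\ge\frac14\sum_i\lambda_i$. For (b), as in [10, Lemma 2.2], move the selected multiplier the fraction $\tau/\rho$ of the way to the endpoint in its ascent direction.

For (c), concavity gives $D^*-D(\lambda)\le\sum_i(\lambda_i-\lambda_i^*)s_i$. Each term is at most $g_i$, and at most $\lambda_i^*g_i$ if $\lambda_i=0$. Now apply (a) to $\lambda^*$. Part (d) is weak duality. □

## 3 Construction of the Training Set

A sample with a small multiplier has a small gap even if its slack is large. A *generation* of many samples with multipliers near $\tau$ can therefore hide a fixed amount of error until the largest gap falls to order $\tau$. We pass the error to finer and finer generations.

By Lemma 2.4(a), old generations must be removed. After the largest gap has been halved $J$ more times, a slack of order $2^{-J}$ makes the algorithm remove a generation. This gains so little objective value that it can be repeated exponentially often in $J$. Only $O(J)$ generations are present at once, so the relative error stays of order $1/J$. A separate zigzagging subsystem, the *clock*, supplies the small slacks at the right times.

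### 3.1 The Schedule

Put $q=2^{-P}$, so that $G=q^{-1/20}$, and let

$$J=50P,\quad\tau_j=2^{-j},\quad\sigma_j=\tau_j^2/4,\quad E=\tfrac1{100},\quad\eta=\tfrac582^{-J},$$

$$\zeta=\tfrac58q^2,\quad U=0.4q,\quad M=q^{20},\quad\gamma=q^{1/2}/M,\quad\Lambda=G^3.$$

Let $L$ be a further parameter and $\mu=L^4$. We first take $P$ large; the constants in $O(\cdot)$ are absolute. We then let $L\to\infty$ with $P$, $m$ and $n_{\mathcal B}$ fixed. The symbol $o(1)$ refers to this second limit, and $C$ denotes constants independent of $L$.

There are stages $j=20,\dots,N$. Generations are grouped into families with nearly equal constraints, called *walls*.

- Stage $(k+3)P$, for $k=0,\dots,G$, creates *clock generation $k$*. It lies on clock wall $\bar k=k\bmod2$.
- Every other even stage $j$ creates *main generation $j$* on a main wall $a(j)$. This wall is new if $j\le3J$; otherwise $a(j)=a(j-J)$. The number $W$ of main walls satisfies $J\le W\le75P$.
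- The stage after each main stage has a *battery*, attached to the wall just used. Stage $3P+1$ has a battery attached to clock wall $0$.

Each wall also has a *parent* batch. The *predecessor* of a generation is the previous generation on its wall, or the parent if there is none. Main generations $j\le2J$ have no successor.

### 3.2 The Constraints

Let $H$ be a Euclidean space with an orthogonal basis consisting of:

- a unit vector $h_0$, and unit vectors $h_a'$ for the main walls;
- for each battery stage $j$, a unit vector $c_j$ and a vector $b_j$ with $\|b_j\|^2=1/\tau_j$;
- unit vectors $d_2,\dots,d_G$;
- vectors $u$ and $v$ with $\|u\|^2=\gamma/\Lambda$ and $\|v\|^2=\gamma$.

For a main wall $a$ and $\bar w\in H$, put

$$h_a=\sqrt L\,h_a'+\sum_{\text{batteries }j\text{ of }a}\frac E{\sigma_j}c_j,\qquad Y_a=\langle h_a,\bar w\rangle-1.$$

Let $\bar w_0$ be the point orthogonal to all $c_j$ and $d_k$ at which

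$$\langle h_0,\bar w_0\rangle=1,\quad Y_a=\frac1W,\quad\langle b_j,\bar w_0\rangle=1-1.5\tau_j,\quad\langle u,\bar w_0\rangle=1-\tfrac38q^3,\quad\langle v,\bar w_0\rangle=\tfrac38q^3.$$

Then $1\le\|\bar w_0\|^2\le1.1$. The *reading* of the clock is

$$\theta=1+(\Lambda/U)\langle u,\bar w_0-\bar w\rangle.$$

Each batch of samples has an affine *form* $R(\bar w)=\langle n,\bar w\rangle-\kappa$. The form of main generation $j$ is

$$R_j=\begin{cases}Y_{a(j)},&j\le3J,\\[2pt]Y_{a(j)}+\dfrac\eta{20}-\dfrac\eta M\langle d_{k(j)},\bar w\rangle,&j>3J,\end{cases}\qquad k(j)=\lfloor j/P\rfloor-3.\tag{3.1}$$

The forms of the clock generations are

$$Q_0=\langle u+v,\bar w\rangle-1+\frac U{\sigma_{3P+1}}\langle c_{3P+1},\bar w\rangle,\qquad Q_1=\langle u-v,\bar w\rangle-1,$$

$$Q_k=Q_{\bar k}+\frac\zeta4\big[(\theta-k)^2-(\theta-\bar k)^2\big]+\frac\zeta{20}+\langle d_k,\bar w\rangle\qquad(k\ge2).\tag{3.2}$$

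The bracket in (3.2) is affine in $\theta$. It increases the coefficient of $u$ by $O(qG\Lambda)=O(q^{0.8})$. Every generation has $\kappa=1+O(q^{0.8})$.

The other forms are listed below. Capacities are explained in the next subsection.

| Batch | Form | Capacity |
|---|---|---|
| Parent of the generation created in stage $j$ | that generation's form plus $2.5\tau_j$ | $1$ (main), $M$ (clock) |
| Battery $j$ | $\langle b_j+c_j,\bar w\rangle-1$ | $\sigma_j$ |
| Reserve | $\big(\sum_aY_a-E/2\big)/W$ | $W$ |

### 3.3 The Samples

A sample of a batch with form $\langle n,\cdot\rangle-\kappa$ is

$$z_i=\frac n{\kappa\sqrt\mu}+\sqrt{\nu_i}\,e_i,$$

where the $e_i$ are orthonormal and orthogonal to $H$. The *weight* of the batch is $\pi=\sum_i\lambda_i/(\kappa\mu)$. Let $\sqrt\mu\,\bar w$ be the $H$-component of $w$. Then the batch contributes $\pi n$ to $\bar w$, and

$$s_i=R(\bar w)/\kappa+\nu_i\lambda_i.\tag{3.3}$$

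A batch of capacity $p$ has $p\kappa\mu$ samples, rounded to a multiple of $n_N$. We add two more kinds of samples.

- Each parent sample has a *mirror*, with the opposite $H$-component.
- There are $2\|\bar w_0\|^2\mu$ *push* samples, rounded in the same way. Their $H$-components are equal and sum to $\sqrt\mu\,\bar w_0$.

All samples outside the generations, including these, have $\nu_i=1/\mu$. The list begins with the parents, batch by batch, followed by the mirrors and the push samples.

The generations are defined along the run with $\epsilon=0$. Initially each has more samples than the algorithm can use. When a sample of the generation of stage $j$ is first selected, let $\nu_i$ be the point of $[\frac12,\frac34]$ nearest to $g_i/(2\tau_j)$. The earlier iterations do not depend on $\nu_i$.

Let $t_{19}$ be the end of the start-up described in Lemma 4.1. Let $t_j$ be the first index, not before $t_{j-1}$, at which fewer than $n_N$ gaps exceed $\tau_j$. Stage $j$ consists of the iterations $t_{j-1}\le t<t_j$. Thus **every sample selected in stage $j$ has gap greater than $\tau_j$**.

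At $t_j$ we delete the unused samples of the generation of stage $j$. Deleting samples that are never selected changes no working set, so the run on the final training set is the run just described. The $z_i$ are linearly independent, and $\|z_i\|^2\le\frac34+o(1)$.

## 4 Proof of the Lower Bound

### 4.1 The Start-up

Apply Lemma 2.4(d) with $w'=1.1\sqrt\mu\,\bar w_0$. Only mirrors and push samples contribute to the sum, at most $2.3$ each. Whatever the sizes of the generations, we obtain

$$D^*\le3W\mu,\qquad\|\bar w\|^2\le24W.\tag{4.1}$$

By Lemma 2.4(b), at most $C\mu$ iterations select a gap above $\tau_N$. A change in one multiplier changes each form by at most $CL/\mu$.

Call a sample *exceptional* once it has belonged to more than $L^2$ consecutive working sets, or once it has a gap above $\tau_j$ at some $t_j$ with $j\ge20$. There are at most $CL^2$ such samples. Whatever values they take, their total effect on any form or weight is at most $CL^3/\mu=o(1)$.

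Any other sample is inherited only within $L^2$ iterations of being selected, and the forms change by $o(1)$ in that time. By (3.3), inheritance changes its multiplier by $o(1)$ if it belongs to a generation. It does not change a multiplier that was set to $0$ or $1$ with slack bounded away from zero. From now on, statements about individual samples refer to nonexceptional ones, unless we say otherwise.

**Lemma 4.1.** *The algorithm first sets all parents, mirrors and push samples to $1$, and selects no other sample. At the end, every form is within $o(1)$ of its value at $\bar w_0$.*

*Proof.* When $\bar w=0$, all unused samples have gap $1$. The next $n_N$ parent samples, which lie in one batch, are selected and set to $1$.

The largest gaps now belong to the unused samples having the most negative inner product with these parents. These are their mirrors. For a main parent, no other inner product is negative. For a clock parent, the only competitors lie on the other clock wall. They lose because $1-1/\Lambda<1+1/\Lambda$, and the relative perturbations $O(q^{0.8})$ are much smaller than $1/\Lambda=q^{0.15}$. So $n_N$ mirrors are set to $1$, and $\bar w=0$ again. Inherited samples have negative slack and remain at $1$.

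When the parents are exhausted, the tie rule selects push samples. At $\bar w=r\bar w_0$ with $0<r\le1$, an unused push sample has $\langle z_i,w\rangle=(\frac12+o(1))r$. Every other unused sample has $\langle z_i,w\rangle\ge0.9r$, and the parents have gaps below $0.1$. Hence the push samples are selected until none is left. An inherited parent can move only when $r>0.9$. It is then exceptional and does not affect these comparisons. □

### 4.2 Regular Iterations

An iteration of stage $j$ is *regular* if each selected sample is of one of the following kinds.

- **(A)** An unused sample of the generation of stage $j$, with gap at most $1.4\tau_j$. It receives $\lambda_i=2\tau_j+o(1)$, and $\nu_i\lambda_i$ equals that gap up to $o(1)$.
- **(B)** A sample of battery $j$. It is set to $1$.
- **(C)** A sample of a parent or of an earlier generation, whose form is positive and bounded away from zero. It is set to $0$.
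- **(D)** A sample of an earlier main generation $j'\le2J$.

We show by induction on the iterations that the run is regular until $t_N$, with all mirrors and push samples at $1$ and the whole reserve at $0$. The arguments of Sections 4.2–4.4 together form the induction step. Each assumes the assertions for the preceding iterations and checks them for the samples it treats.

Let $\pi_a$ be the total weight on main wall $a$, parent included. The coordinate of $\bar w$ along $h_a'$ is $\sqrt L(\pi_a-1)+o(1)$. By (4.1),

$$\pi_a=1+o(1).\tag{4.2}$$

If $\pi_j$ denotes the weight of battery $j$, then

$$Y_a=\frac1W+\|h_a\|^2(\pi_a-1)+E\sum_{\text{batteries }j\text{ of }a}\frac{\pi_j}{\sigma_j}+o(1).\tag{4.3}$$

The form of battery $j$ is $-1.5\tau_j+\pi_j/\tau_j+\pi_j$, up to an error caused by its wall. For a main wall this error is $o(1)$, by (4.2). For the clock wall, whose weight stays below $2M$, it is $O(q^{15})$. So the form lies in $[-1.6\tau_j,-1.2\tau_j]$. Battery $j$ is therefore unused before stage $j$ and fully inserted at $t_j$, and its multipliers never decrease.

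The push samples keep negative slack because $\langle\bar w_0,\bar w\rangle\le1.1$. Indeed, $h_0$ contributes $1$, each $b_j$ contributes at most $\tau_j$, and the rest of $\bar w_0$ has norm $O(q)$. The mirrors keep negative slack because the parent forms will stay above $-1$.

Next we compute the gap of a predecessor. Let the generation of stage $j$ have form $R$, and put $S=R/\kappa$. If its predecessor is a parent, then $\kappa=1$ and the remaining parent samples have gap

$$\frac{\max\{S+2.5\tau_j,0\}}{1-2.5\tau_j}+o(1).\tag{4.4}$$

Otherwise, let $R'$ be the form of the predecessor. Put $\chi=\eta$ on a main wall and $\chi=\zeta$ on a clock wall. The remaining predecessor samples have $\lambda_i=1.25\tau_j/\chi+o(1)$ and $\nu_i\lambda_i=O(q\chi)$. For $R'\ge0$ their gap is

$$1.25\,\tau_j\,\frac{R'}\chi\big(1+O(q^{0.8})\big)+O(q\tau_j).\tag{4.5}$$

In particular, they can be removed before stage $j$ only when $R'\ge1.55\chi$.

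**Lemma 4.2.** *Suppose that $S\ge-1.3\tau_j-o(1)$ at the start of stage $j$, and that during this stage:*

*(i) batches other than the generation and its predecessor change $S$ by $o(1)$;*

*(ii) the gap of the remaining predecessor samples exceeds $\tau_j$ if $S\ge-\tau_j$, and is at most $1.3\tau_j$ if $-1.4\tau_j\le S\le-1.3\tau_j$.*

*Then $S\ge-1.3\tau_j-o(1)$ throughout the stage, and all selections from the generation are of kind (A). At $t_j$ the predecessor has been removed, $S=-\tau_j+o(1)$, and the inserted samples have $s_i\ge-o(1)$.*

*Proof.* When $S<-1.3\tau_j$, the unused samples have larger gaps than the predecessor, so the predecessor is not selected. This gives the lower bound on $S$.

Insertions require $S<-\tau_j$, so $S\le-\tau_j+o(1)$ after the first one. By (3.3), the inserted samples then have $|s_i|\le0.3\tau_j+o(1)$ and are not selected again.

At $t_j$ the unused samples have gap at most $\tau_j$, so $S\ge-\tau_j$. By (ii), only exceptional predecessor samples remain. Removing the predecessor without any insertion would contradict the lower bound on $S$. Hence insertions occurred, and $S=-\tau_j+o(1)$. Finally, the inserted samples have $\nu_i\lambda_i\ge\tau_j-o(1)$. □

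For a parent, (ii) follows from (4.4). The comparison with the unused samples also applies before stage $j$. So the removal of parent samples never pushes $S$ below $-1.3\tau_j-o(1)$.

### 4.3 The Clock

**Lemma 4.3.** *The samples on the clock walls behave regularly. Clock generation $k$ replaces its predecessor in stage $j=(k+3)P$ and reaches weight $M(1+O(q^{0.4}))$. It is not selected in stages $j+1,\dots,j+P$.*

*Proof.* For $i=0,1$, write the total weight on clock wall $i$ as $M-\xi_i/\gamma$. As long as $|\xi_0|,|\xi_1|\le Gq$, the definitions give

$$\theta=1+\frac{\xi_0+\xi_1}U+O(q^{0.3}).\tag{4.6}$$

The error comes from the increased coefficients of $u$, and is $O(\gamma Mq^{0.8}/U)$. Once battery $3P+1$ has been inserted, we also have

$$Q_k=\begin{cases}U-\xi_0+\xi_1+O(q^{1.1}),&k\text{ even},\\ \xi_0-\xi_1+O(q^{1.1}),&k\text{ odd}.\end{cases}\tag{4.7}$$

Here $\langle u,\bar w\rangle-1=O(Gq/\Lambda)=O(q^{1.1})$, and the terms containing $\zeta$ are $O(q^2G^2)$. Apart from $U$, the terms containing $c_{3P+1}$ or $d_k$ contribute $O(q^{10})$.

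We shall find that $0.9\le\theta\le G+1$ and $|\xi_0-\xi_1|\le q$. This maintains the assumed bound on $\xi_0,\xi_1$, and gives the assertion about the weights.

*Generations $0$ and $1$.* Initially $Q_0=0$ and $Q_1=-0.75q^3$, up to $o(1)$. Until $t_{3P}$, while wall $1$ is untouched,

$$Q_1=-0.75q^3-\big(1+O(1/\Lambda)\big)Q_0+o(1),\qquad-1.3q^3-o(1)\le Q_0\le o(1).$$

Hence $|Q_1|\le0.76q^3$, and wall $1$ is indeed not selected. Lemma 4.2 applies in stage $3P$ and leaves $Q_1>0$.

The battery then raises $Q_0$ by $U$, and removals from the parent of wall $1$ also raise it. These removals leave $Q_1\ge-1.3q^4-o(1)$, so $Q_0\le U+O(q^{1.1})$. The gaps in generation $0$ are at most $2q^3(U+O(q^{1.1}))<q^4$. So this generation is untouched through stage $4P$, and Lemma 4.2 applies to generation $1$.

Throughout this period $\xi_0,\xi_1=O(q^3)$. Therefore $\theta=1+O(q^{0.3})$, and $Q_k\ge0.04\zeta$ for all $k\ge2$.

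*From generation $k\ge1$ to generation $k+1$.* Put $j=(k+3)P$, and assume that $\theta=k+O(kq^{0.1})$ at $t_j$. Consider stages $j+1,\dots,j+P$. While wall $\bar k$ is untouched, (4.6) and (4.7) give

$$\theta=\theta(t_j)+Q_k/U+O(q^{0.1}),\qquad Q_k+Q_{k\pm1}=U+O(q^{1.1}).\tag{4.8}$$

Removals from generation $k-1$ raise $Q_k$. At $t_{j+1}$ the gaps in generation $k-1$ are at most $\tau_j/2$, so (4.5) gives $Q_{k-1}\le0.26q$. Hence $Q_k\ge0.1q$. The main generations involving $d_k$ are inserted only after this time, and they lower $Q_k$ by $O(P\eta/M)=O(q^{20})$. Insertions into generation $k+1$ occur only when $Q_k=U+O(q^{1.1})$. So no sample of generation $k$ has slack below $-o(1)$.

Before stage $j+P$, (4.5) keeps $Q_{k-1}\ge1.5\zeta$. By (4.8), $k-0.01\le\theta\le k+1.01$. By (3.2), every form on the wall of generation $k-1$ is then at least $Q_{k-1}-1.1\zeta>0$.

In stage $j+P$, (3.2) and (4.8) give

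$$Q_{k-1}=(1-\zeta/U)Q_{k+1}+\zeta\big(\omega+O(q^{0.05})\big),\qquad\omega\in\{0.95,1\}.$$

With (4.5), this verifies condition (ii) of Lemma 4.2. Condition (i) holds because wall $\bar k$ is untouched and no main generation involving $d_{k+1}$ has been used.

In all these stages $Q_k\le U+O(q^{1.1})$. The gaps in generation $k$ are thus at most $0.81\tau_{j+P}$, and it is not selected.

It remains to check the unused and the removed batches. By (3.2), if $|\theta-k|\le\frac12$, every other generation on wall $\bar k$ has form at least $Q_k+0.4\zeta>0$. If $\theta>k+\frac12$, all forms on that wall exceed $0.4U$, by (4.7) and (4.8). In stage $j+P$ the same two cases, centered at $k+1$, apply to the other wall. The parent forms are positive as well. So none of these batches is selected.

At $t_{j+P}$ we have $Q_k=U+O(q^{1.1})$. By (4.8), $\theta$ has increased by $1+O(q^{0.1})$. The accumulated error is $O(Gq^{0.1})=O(q^{0.05})$, which completes the induction. □

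### 4.4 The Main Walls

For $j>3J$, Lemma 4.3 and (4.2) allow us to write (3.1) as

$$R_j=Y_{a(j)}+\eta/20-\eta p_j,\qquad-0.01\le p_j\le1.01.\tag{4.9}$$

During stages $j$ and $j+1$, the number $p_j$ is within $0.01$ of $1$ and varies by $o(1)$. Before stage $j-P$ and after stage $j+2P$, we have $|p_j|\le0.01$. To see this, note that $Mp_j$ is the weight of clock generation $k(j)$, minus $\eta/M$ times the total weight of at most $P$ main generations.

**Lemma 4.4.** *The samples on the main walls behave regularly, and main generation $j$ replaces its predecessor in stage $j$. If the first generation on wall $a$ has stage $j'$, then always $Y_a\ge-1.4\tau_{j'}$. In stages $j+2,\dots,j+5$ we have $Y_{a(j)}\ge E-2\tau_j$.*

*Proof.* We follow one wall through time.

*The first generation.* Let $j$ be its stage. Before that stage, only parent samples are removed, so $R_j\ge-1.3\tau_j-o(1)$ and the generation is not selected. Lemma 4.2 applies in stage $j$. If the wall has later generations, then $j>2J$ and $\tau_j=O(q\eta)$. By (4.9), their forms exceed $0.03\eta$ through stage $j+1$.

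*The five stages after any generation $j$.* In stage $j+1$, the battery raises $Y_{a(j)}$ by $E+o(1)$, by (4.3). The form $R_j$ does not decrease by more than $o(1)$ in that stage, and it is positive afterwards. The gaps in the generation are at most

$$2\tau_j(E+2\eta+2\tau_j)+o(1)<\tau_j/32.$$

So it is not selected through stage $j+5$. This proves the last assertion.

*Generations $j\le2J$.* Here we count exceptional samples too. Let $V$ be the maximum of $-R_j$ and of all $\nu_i\lambda_i$ in the generation. At $t_j$ we have $V\le1.3\tau_j+o(1)$.

If an iteration ends with $-R_j$ above the old value of $V$, then by (3.3) no multiplier of the generation has decreased. The decrease in $R_j$ must then come from the removal of leftover parent samples, whose total effect is $o(1)$. Also, an updated sample has $\nu_i\lambda_i\le\max\{-R_j,0\}$. Hence $V\le1.4\tau_j$ from then on, and the parent form stays positive.

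*Generations $j>2J$.* Before stage $j+J$, removals require $R_j\ge1.55\eta$, by (4.5). By (4.3) and (4.9), we therefore have $Y_{a(j)}\ge1.4\eta$ from $t_{j+1}$ until that stage, or until the run ends. All forms on the wall are then at least $0.4\eta$.

In stage $j+J$, (4.9) gives

$$0.93\eta\le R_j-R_{j+J}\le1.02\eta.$$

With (4.5), this verifies condition (ii) of Lemma 4.2. Condition (i) holds because $p_{j+J}$ varies by $o(1)$. In stages $j+J$ and $j+J+1$ we have $Y_{a(j)}\ge0.9\eta$, so all other forms on the wall remain positive. The argument now repeats with $j+J$ in place of $j$. □

**Lemma 4.5.** *No reserve sample is selected before $t_N$.*

*Proof.* It suffices to show that $\sum_aY_a>E/2$. By Lemma 4.4, the negative terms sum to at least $-3\tau_{20}$. In stages $20$ and $21$, by (4.4), all walls but two are untouched and have $Y_a=1/W+o(1)$. Every later stage lies in $\{j+2,\dots,j+5\}$ for some main stage $j$, so one wall has $Y_a\ge E-2\tau_{20}$. □

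This completes the proof that the run is regular.

### 4.5 The Remaining Error

*Proof of Theorem 2.1.* Put $t=t_N+1$. Iteration $t_N$ selects all samples with gap above $\tau_N$. Afterwards the gaps in the working set are zero, and the others have changed by $o(1)$. Hence all gaps at $t$ are at most $2\tau_N$.

Modify the iterate at $t$ by setting all samples on the main walls to $0$ and all reserve samples to $1$. Since $\kappa\le1$ on the main walls, (4.2) shows that the removed multipliers sum to at most $(W+o(1))\mu$. The inserted ones sum to $(W+E/2+o(1))\mu$.

The full reserve contributes $\sum_ah_a$ to $\bar w$, up to rounding. So the new coordinates of $\bar w$ along the $h_a'$ are $o(1)$, and those along the $c_j$ change by $o(1)$. The new coordinates along the $d_k$ have squared sum $O(GM^2)$. The other coordinates of $\bar w$ are unchanged. Outside $H$, the removals decrease $\|w\|^2$ and the insertions add at most $C$.

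Thus $D$ increases by at least $(E/2-O(GM^2)-o(1))\mu$, and

$$D^*-D(\lambda^{(t)})\ge\mu/300.$$

By (4.1), $D^*\le225P\mu$. This gives the bound on $\operatorname{err}$.

Main generation $N-2$ has at least $2^{N-4}\mu$ samples, all of which were selected. Hence

$$t\ge\frac{2^{N-4}\mu}{n_N}\ge\frac{2^GD^*}{n_N}.$$

Finally, main generation $j$ has at most $2^j\mu$ samples. The clock generations together have $O(M2^N\mu)$ samples, and the other batches have $O(W\mu)$. So $l\le2^N\mu$, which gives the last assertion. □

## 5 The Upper Bound for Two Classes

*Proof of Theorem 2.3.* Put $\rho=2/\beta$. The iteration bound follows from Lemma 2.4(b).

Now let $t_j$ be the first index at which all gaps are at most $2^{-j}$. For $j\le2n$, this is no later than the stopping time. Say that a sample has *rank* $j$ if it is first selected in $[t_{j-1},t_j)$. Its first update gives $\lambda_i\ge2^{-j}/\rho$. Let $\Sigma$ be the sum of $2^{-\text{rank}}$ over the samples of rank at most $n$.

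Let $\delta$ be the final relative error. The error at each $t_j$ is at least $\delta$. Summing Lemma 2.4(c) over $t_1,\dots,t_n$ gives

$$n\delta D^*\le2\Sigma+4D^*.\tag{5.1}$$

Put $h=\lfloor\frac12\log_2n\rfloor$. Call a sample of rank $j\le n$ *lasting* if $\lambda_i\ge2^{-j-1}/\rho$ at each of $t_j,\dots,t_{j+h}$. Summing Lemma 2.4(a) over $t_1,\dots,t_{2n}$, we find that the lasting samples contribute at most $16\rho nD^*/(h+1)$ to $\Sigma$.

Any other sample of rank $j$ loses at least half of its first value before $t_{j+h}$. The fractions by which its decreasing updates reduce it therefore sum to at least $\frac12$. An exact update that reduces $\lambda_i$ by the fraction $r$ gains at least

$$r\lambda_is_i/2=rg_i/2>r\,2^{-j-h-1}.$$

So the updates of this sample gain at least $2^{-j-h-2}$. All gains sum to at most $D^*$, and these samples contribute at most $2^{h+2}D^*$ to $\Sigma$.

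Substituting in (5.1),

$$\delta\le\frac{64\rho}{\log_2n}+\frac8{\sqrt n}+\frac4n\le\frac{141}{\beta\log_2n}.\qquad\square$$

For comparison, consider the rule of Crammer and Singer for two classes. After division by $\beta$, their score is $\psi_i=|s_i|$ if $\lambda_i$ can move in its ascent direction, and $0$ otherwise. Concavity and Lemma 2.4(a) give

$$D^*-D(\lambda)\le\|\lambda-\lambda^*\|_1\max_i\psi_i\le8D^*\max_i\psi_i.$$

So the tolerance $\delta/8$ guarantees relative error $\delta$.

Before that tolerance is reached, each update that ends inside $(0,1)$ or crosses the whole interval gains at least $\delta^2/(128\rho)$. Every other update follows an update of the first kind on the same sample. Their rule therefore needs at most $512D^*/(\beta\delta^2)$ iterations, in contrast with Corollary 2.2(b).

## 6 Conclusions

For the gap-based method of Section 2.1 with $\beta\le1$, no guarantee on the relative objective error that is independent of the sample size can be better than order $1/\log\log(1/\epsilon)$. This order is exact for two classes, working sets of size one and fixed $\beta$. A test on the sum of the gaps, $\beta\sum_ig_i\le\delta|f(\alpha)|$, does certify relative error $\delta$. It does not remove the iteration lower bound, which is caused by the selection rule.

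Our examples are very large, use a linear kernel, and have $D^*$ growing as $\epsilon$ decreases. They say nothing about test accuracy, and they do not exclude iteration bounds with a higher power of $D^*$. We leave open whether the lower bound holds for the Gaussian kernel. It is also open whether the worst error tends to zero with $\epsilon$ at all when $n_{\mathcal B}\ge2$ or $m\ge3$.

## References

[1] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[2] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

[3] C. Dünner, T. Parnell, and M. Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. In *NIPS*, 2017. arXiv:1708.05357.

[4] I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry. Continual learning in linear classification on separable data. In *ICML*, 2023. arXiv:2306.03534.

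[5] E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

[6] D. Hush, P. Kelly, C. Scovel, and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *Journal of Machine Learning Research*, 7:733–769, 2006.

[7] C.-J. Lin. Linear convergence of a decomposition method for support vector machines. Technical report, National Taiwan University, 2001.

[8] N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

[9] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] L. Niu and Y. Yuan. A parallel decomposition algorithm for training multiclass kernel-based vector machines. *Optimization Methods and Software*, 26, 2011.

[11] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

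[12] A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. Dokania, and S. Lacoste-Julien. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. In *ICML*, 2016.

[13] D. Perekrestenko, V. Cevher, and M. Jaggi. Faster coordinate descent via adaptive importance sampling. In *AISTATS*, 2017.

[14] X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *NIPS*, 2010.
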